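\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newenvironment{proof}{\noindent{\bf Proof}.\ }{\hfill$\Box$\par\medskip}
\newcommand{\D}{{\rm D}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}

\title{The Sharp Complexity Constant for Strongly Convex-Concave Minimax Optimization under Blockwise Majorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dai, Wang and Zhang analyze their majorized semi-proximal alternating coordinate method under two conditions on the coupling function: a quadratic majorant in each block, and a Lipschitz continuous derivative. We determine what can be achieved without the second condition. Suppose that the coupling is convex-concave with majorants of curvature $\ell_f,\ell_g$ on the whole space, and that the nonsmooth terms are strongly convex with moduli $\mu_f,\mu_g$. Fix bounds on the initial distance and on the values of the coupling on the unit balls. We prove that, in the worst case over all dimensions, the number of oracle calls needed to come within $\varepsilon$ of the saddle point is
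$$
\Big(\frac14+o(1)\Big)\sqrt{\frac{\ell_f\ell_g}{\mu_f\mu_g}}\;\log^2\frac1\varepsilon\qquad(\varepsilon\to0).
$$
The lower bound holds for randomized methods that use derivatives of every order. The upper bound comes from an over-relaxed alternating first-order method without averaging. If strong convexity is replaced by metric subregularity with a fixed modulus greater than one, the complexity still has order $\log^2(1/\varepsilon)$. Thus majorization alone permits no dimension-free linear rate.

\vskip 6pt\noindent{\bf Key words}: minimax optimization, majorization, lower complexity bound, alternating method, rate of convergence, metric subregularity.

\vskip 6pt\noindent{\bf AMS subject classification}: 90C47, 90C60
\end{abstract}

\section{Problem setting}

Let ${\cal X}$ and ${\cal Y}$ be Euclidean spaces, and write $z=(x,y)$ for a point of ${\cal Z}={\cal X}\times{\cal Y}$. Our subject is the problem
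\begin{equation}\label{P}
\min_{x\in{\cal X}}\max_{y\in{\cal Y}}L(x,y):=f(x)+K(x,y)-g(y),
\end{equation}
in which $f$ and $g$ are closed proper convex functions and $K$ is convex-concave of class ${\cal C}^1$. Its set of saddle points is denoted by $\overline\Omega$.

Dai {\it et al.} \cite{DWZ} introduced the majorized semi-proximal alternating coordinate method (mspACM) for Problem (\ref{P}); see also \cite{DWZ24}. They make two smoothness assumptions. Their Assumption 3.1 provides quadratic majorants for $K(\cdot,y)$ and $-K(x,\cdot)$, and their Assumption 3.2 requires $\D K$ to be Lipschitz continuous. Their Theorem 4.1 states a linear rate when, in addition, a residual mapping is metrically subregular. The subproblems of the method are built from the majorants only. One may therefore ask how much of the linear rate survives without the Lipschitz condition, for mspACM or for any other method. We take the majorization condition on the whole space, with scalar operators.

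\begin{assumption}\label{A1}
There are constants $\ell_f,\ell_g>0$ such that for all $(x,y),(x',y')\in{\cal Z}$,
\begin{align*}
0&\le K(x',y)-K(x,y)-\ip{\D_xK(x,y)}{x'-x}\le\tfrac12\ell_f\|x'-x\|^2,\\
0&\le -K(x,y')+K(x,y)+\ip{\D_yK(x,y)}{y'-y}\le\tfrac12\ell_g\|y'-y\|^2.
\end{align*}
\end{assumption}
Equivalently, $K$ is convex-concave and each partial gradient is Lipschitz continuous in its own variable, with constant $\ell_f$ or $\ell_g$. We put $\ell=\max\{\ell_f,\ell_g\}$ and $\bar\ell=\sqrt{\ell_f\ell_g}$. Since Assumption \ref{A1} is unaffected by adding a bilinear form of any size, a normalization is needed. Let ${\cal B}_\rho=\{z:\|x\|\le\rho,\ \|y\|\le\rho\}$.

\begin{assumption}\label{A2}
The set $\overline\Omega$ contains a point of norm at most $1$, and $|K|\le M$ on ${\cal B}_1$, where $M\ge\ell$ is a given constant.
\end{assumption}

\begin{assumption}\label{A3}
The functions $f$ and $g$ are strongly convex with moduli $\mu_f,\mu_g>0$.
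\end{assumption}
The condition number that matters turns out to be
$$
\chi=\sqrt{\frac{\ell_f\ell_g}{\mu_f\mu_g}}.
$$
Two examples illustrate the setting.

\begin{example}\label{ex1}
Let $L$ be a ${\cal C}^1$ function that is strongly convex and smooth in $x$ with condition number $\kappa_x>1$, and strongly concave and smooth in $y$ with condition number $\kappa_y>1$, with constants independent of the other variable. Splitting off $f=\frac12\mu_f\|\cdot\|^2$ and $g=\frac12\mu_g\|\cdot\|^2$ gives Assumptions \ref{A1} and \ref{A3} with $\chi=\sqrt{(\kappa_x-1)(\kappa_y-1)}$.
\end{example}

\begin{example}\label{ex2}
Define $H:\R^2\to\R$ by $H(0,0)=0$, $H(s,t)=H(t,s)$ and
$$
H(s,t)=-st\log|t|-\tfrac12s|s|\,{\rm sgn}\,t\qquad(|s|\le|t|,\ t\ne0).
$$
For $|s|<|t|$ we have $H_s=-t\log|t|-|s|\,{\rm sgn}\,t$ and $H_t=-s\log|t|-s$. These formulas agree with their mirror images on $|s|=|t|$. Hence $H$ is ${\cal C}^1$, its gradient is locally Lipschitz away from the origin, and
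\begin{equation}\label{Hb}
|H_{ss}|\le1,\qquad|H_{tt}|\le1\qquad\mbox{almost everywhere}.
\end{equation}
Thus $K(x,y)=\frac12(x^2-y^2)+H(x,y)$ satisfies Assumption \ref{A1} with $\ell_f=\ell_g=2$. However, $\D_xK(0,y)=y\log(1/|y|)$ is not Lipschitz continuous near $0$.
\end{example}

A method for Problem (\ref{P}) is given $f$, $g$ and the constants in the assumptions. It learns about $K$ from a {\it local oracle}, that is, one that gives the same answer at $z$ for any two functions that agree near $z$. The answer includes $\D K(z)$, and may include the value and any higher derivatives that exist. Queries and output are arbitrary measurable functions of the earlier answers and of a random seed. Let $N(\varepsilon)$ be the least $N$ such that, in every dimension, some method with $N$ calls returns a point within distance $\varepsilon$ of $\overline\Omega$, with probability at least $1/2$, on every problem satisfying Assumptions \ref{A1}--\ref{A3}. Our main result is that, for fixed $\ell_f,\ell_g,\mu_f,\mu_g$ and $M$,
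\begin{equation}\label{main}
\lim_{\varepsilon\to0}\frac{N(\varepsilon)}{\log^2(1/\varepsilon)}=\frac\chi4 .
\end{equation}
Logarithms are natural. In other words, the optimal error after $N$ calls is $\exp(-(2+o(1))\sqrt{N/\chi})$.

The complexity of Problem (\ref{P}) has been studied mostly with a Lipschitz constant $L_{xy}$ for the cross derivatives. Zhang {\it et al.} \cite{ZHZ} proved a lower bound of order
$$
\sqrt{\frac{\ell_f}{\mu_f}+\frac{L_{xy}^2}{\mu_f\mu_g}+\frac{\ell_g}{\mu_g}}\;\log\frac1\varepsilon
$$
for deterministic first-order methods, and Ibrahim {\it et al.} \cite{IAGM} obtained related bounds. Their hard functions are quadratic. Under Assumption \ref{A2} a quadratic $K$ has bounded $L_{xy}$, so such functions cannot give more than order $\log(1/\varepsilon)$ here. Lin {\it et al.} \cite{LJJ} and Wang and Li \cite{WL} designed methods that nearly attain these bounds in several regimes, and the recent preprint \cite{NL} studies the optimal complexity for smooth nonlinear couplings. Nguyen and Gasnikov \cite{NG} allowed H\"older gradients in the separable terms while keeping the coupling bilinear.

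On the algorithmic side, the primal-dual method of Chambolle and Pock \cite{CP} was over-relaxed by He and Yuan \cite{HY} and by Condat \cite{Con}, for bilinear couplings. Hamedani and Aybat \cite{HA} and Clason {\it et al.} \cite{CMV} extended the unrelaxed method to nonlinear couplings under Lipschitz conditions on the cross derivatives. Our algorithm is the iteration of \cite{CMV} with over-relaxation and decreasing steps. Its analysis trades a Lipschitz constant against an additive error, as in Devolder {\it et al.} \cite{DGN}.

It is classical that bounds on pure second derivatives do not bound the mixed one (see de Leeuw and Mirkil \cite{dLM}) and that the loss is logarithmic. Example \ref{ex2} is a variant of the usual example $st\log(s^2+t^2)$. We show that this loss can occur, with its largest possible coefficient, at all the scales that a method must pass through. We also show that a suitable method loses nothing more to leading order.

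Section 2 contains the estimate of the cross derivatives and the two-dimensional building block of the construction. Section 3 proves the lower bound in (\ref{main}), and Section 4 the upper bound. Section 5 treats metric subregularity, and the final section lists questions that remain open. None of the convergence theorems of \cite{DWZ} is used.

\section{Preliminary}

The first lemma is what remains of the Lipschitz condition under majorization.

\begin{lemma}\label{loglip}
Let Assumption \ref{A1} hold and let $|K|\le M$ on ${\cal B}_1$. For each $\rho>0$ there is a constant $A$, depending only on $\rho,M,\ell_f,\ell_g$, such that $|K|\le A$ on ${\cal B}_\rho$ and the following holds. For every $\Lambda>0$, with $\delta=Ae^{-2\Lambda/\bar\ell}$,
\begin{equation}\label{cross}
\begin{array}{l}
\|\D_xK(x,y')-\D_xK(x,y)\|\le\Lambda\|y'-y\|+\delta,\\[3pt]
\|\D_yK(x',y)-\D_yK(x,y)\|\le\Lambda\|x'-x\|+\delta
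\end{array}
\end{equation}
for all $(x,y),(x',y')\in{\cal B}_\rho$.
\end{lemma}
\begin{proof}
If $\psi:\R\to\R$ has an $\ell$-Lipschitz derivative, then $|\psi(t)-(1-t)\psi(0)-t\psi(1)|\le\ell t^2/2$ for $t\ge1$. Applying this along rays in ${\cal X}$ and then along rays in ${\cal Y}$ bounds $|K|$ on any ${\cal B}_{\rho'}$ in terms of $\rho'$, $M$ and $\ell$.

Fix $x$ and $y\ne y'$, and put $\bar y=(y+y')/2$ and $r=\frac12\sqrt{\ell_g}\,\|y'-y\|$. Let $v=(y'-y)/(2r)$, so that $\|v\|=\ell_g^{-1/2}$. For $u\in{\cal X}$ with $\|u\|=\ell_f^{-1/2}$, define
$$
\Gamma(s,t)=\frac14\sum_{i,j\in\{-1,1\}}ij\,K(x+isu,\bar y+jtv).
$$
Each of the four values of $K$ has second derivative in $s$ between $0$ and $1$, and two of them carry a minus sign. Hence $\Gamma_s$ is $\frac12$-Lipschitz in $s$, and likewise $\Gamma_t$ in $t$. As $\Gamma$ vanishes on both axes,
$$
|\Gamma(r,r)-r\Gamma_s(0,r)|\le\frac{r^2}4,\qquad|\Gamma-s\Gamma_s|\le\frac{s^2}4,\qquad|\Gamma-t\Gamma_t|\le\frac{t^2}4 .
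$$
The last two inequalities show that the derivative of $\Gamma(s,s)/s^2$ is at most $1/(2s)$ in absolute value for $s>0$. Therefore
$$
|\Gamma_s(0,r)|\le r\Big(|\Gamma(1,1)|+\frac14+\frac12|\log r|\Big).
$$
Here $2\Gamma_s(0,r)=\ip{\D_xK(x,y')-\D_xK(x,y)}{u}$, and $|\Gamma(1,1)|$ is bounded by the first paragraph. Write $h=\|y'-y\|\le2\rho$ and maximize over $u$. For a constant $A_0=A_0(\rho,M,\ell_f,\ell_g)$ we obtain
\begin{equation}\label{ll}
\|\D_xK(x,y')-\D_xK(x,y)\|\le\frac{\bar\ell}2\,h\log\frac{A_0}h
=\Lambda h+\frac{\bar\ell}2\,h\log\frac{A_0e^{-2\Lambda/\bar\ell}}h .
\end{equation}
Since $\log t\le t$, this gives the first line of (\ref{cross}). The second follows by symmetry.
\end{proof}

Example \ref{ex2} shows that the coefficient $\bar\ell/2$ in (\ref{ll}) cannot be reduced. The same example defeats mspACM for every fixed choice of its parameters. Throughout, $F=(\D_xK,-\D_yK)$.

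\begin{proposition}\label{repel}
Take $K$ from Example \ref{ex2}, $f(x)=x^2/2$ and $g(y)=y^2/2$, so that $\overline\Omega=\{0\}$. For any step size $\sigma>0$, majorant operator $\widehat\Sigma\succeq0$ and proximal operator $\Theta\succeq0$, a sequence generated by mspACM cannot converge to $0$ unless one of its terms equals $0$.
\end{proposition}
\begin{proof}
With $G=\sigma I+\sigma\widehat\Sigma+\Theta$, the iteration \cite[Algorithm 3.1]{DWZ} reads
$$
Gz^{k+1/2}=(\sigma\widehat\Sigma+\Theta)z^k-\sigma F(z^k),\qquad
Gz^{k+1}=\Theta z^k+\sigma\widehat\Sigma z^{k+1/2}-\sigma F(z^{k+1/2}).
$$
As $z\to0$ we have $F(z)\to0$ and $\|F(z)\|/\|z\|=\log(1/\|z\|)+O(1)$. Suppose that $0\ne z^k\to0$. The first equation gives $z^{k+1/2}\to0$ and $\|z^{k+1/2}\|/\|z^k\|\to\infty$. The second then gives $\|z^{k+1}\|/\|z^{k+1/2}\|\to\infty$, which contradicts $z^k\to0$.
\end{proof}

The next lemma places a bilinear coupling of any strength $\lambda$ near a prescribed point and switches it off near the origin and far away. The pure second derivatives stay bounded independently of $\lambda$. The price is a support whose radius is proportional to $e^\lambda$.

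\begin{lemma}\label{link}
For each $\gamma>0$ there is $B>0$ with the following property. For every $\lambda\ge0$ and $p\in\R^2\setminus\{0\}$ there is a ${\cal C}^\infty$ function $q:\R^2\to\R$ such that
\begin{itemize}
\item[{\rm(i)}] $q=0$ near the origin and outside the disc of radius $Be^\lambda\|p\|$ about the origin;
\item[{\rm(ii)}] $q(s,t)=\lambda st-\frac12(s^2-t^2)$ near $p$;
\item[{\rm(iii)}] $|q_{ss}|\le1+\gamma$ and $|q_{tt}|\le1+\gamma$ everywhere.
\end{itemize}
\end{lemma}
\begin{proof}
Put $u(s,t)=-\log\|(s,t)\|$ and $u_0=u(p)$, and let $W\ge1$. Consider the functions of one variable
$$
\varphi_0(u)=\min\big\{\lambda,\ \max\{0,\lambda+2W-|u-u_0|\}\big\},\qquad
\omega_0={\bf 1}_{[u_0-2W,\,u_0+2W]}.
$$
They satisfy $|\varphi_0'|+\omega_0\le1$ almost everywhere. Fix a smooth probability density supported in $[-1,1]$, and convolve both functions with its dilation by $W$. The results $\varphi,\omega$ equal $\lambda,1$ for $|u-u_0|\le W$ and vanish for $|u-u_0|\ge\lambda+3W$. Moreover,
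\begin{equation}\label{prof}
|\varphi'|+|\omega|\le1,\qquad|\varphi''|+|\varphi'''|+|\omega'|+|\omega''|=O(1/W),
\end{equation}
with an absolute implied constant.

The function $h=H-u\cdot st$ is positively homogeneous of degree two. Define
$$
q=\varphi(u)\,st+\varphi'(u)\,h-\tfrac12\omega(u)(s^2-t^2),\qquad q(0,0)=0.
$$
Then $q$ has a Lipschitz gradient, and satisfies (ii), and (i) with $B=e^{3W}$. Each of the three terms has the form $\psi(u)P$ with $P$ homogeneous of degree two, and almost everywhere
$$
(\psi(u)P)_{ss}=\psi P_{ss}+\psi'\,(2u_sP_s+u_{ss}P)+\psi''u_s^2P .
$$
The factors multiplying $\psi'$ and $\psi''$ are continuous away from the origin and homogeneous of degree zero, hence bounded. For $P=st$ we have $P_{ss}=0$ and $2u_sP_s+u_{ss}P=(u\cdot st)_{ss}$. Adding the three terms, and arguing in the same way for $t$, we find
$$
q_{ss}=\varphi'(u)H_{ss}-\omega(u)+O(1/W),\qquad q_{tt}=\varphi'(u)H_{tt}+\omega(u)+O(1/W).
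$$
By (\ref{Hb}) and (\ref{prof}), (iii) holds almost everywhere once $W$ is large in terms of $\gamma$. Finally, convolve $q$ with a smooth radial probability density of very small support. This preserves (iii), and preserves (i) with $B$ doubled. It also preserves (ii), because the polynomial in (ii) is harmonic.
\end{proof}

\section{The Hard Problem and the lower bound}

Fix a number $a>2/\sqrt\chi$. We shall join copies of the function in Lemma \ref{link} into a chain whose saddle point has coordinates of order $e^{-a\sqrt j}$. Such a saddle point requires the $j$th coupling to have strength about $4\sqrt j/(\chi a)$. Lemma \ref{link} supplies strength up to about $a\sqrt j$ with bounded support. The two balance at $a=2/\sqrt\chi$.

For $\gamma\in(0,1)$, multiply the variables $x$ and $y$ by $\sqrt{\ell_f/(4+6\gamma)}$ and $\sqrt{\ell_g/(4+6\gamma)}$, respectively. In the new variables both majorant constants equal $4+6\gamma$, and the moduli of strong convexity are
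$$
\mu_f'=(4+6\gamma)\mu_f/\ell_f,\qquad\mu_g'=(4+6\gamma)\mu_g/\ell_g.
$$
Distances change only by fixed factors. Put $\nu_j=\mu_f'+3\gamma$ for odd $j$ and $\nu_j=\mu_g'+3\gamma$ for even $j$, and let $\nu=\sqrt{\nu_1\nu_2}$. Since $\nu\to4/\chi$ as $\gamma\to0$, we can fix $\gamma$ so that
\begin{equation}\label{nu}
\nu<a^2.
\end{equation}

Let $n\ge2$ be the length of the chain and let $c>0$ be small. In this section $C$ denotes constants depending only on $a,\gamma,\ell_f,\ell_g,\mu_f,\mu_g$. We prescribe the coordinates of the saddle point first:
$$
w_j^*=c\,\nu_j^{-1/2}e^{-a\sqrt j}\quad(1\le j\le n),\qquad w_0^*=w_{n+1}^*=0.
$$
Let $J_j=\sum_{i=j+1}^n\nu_i(w_i^*)^2$ for $0\le j\le n$, and define
\begin{equation}\label{lam}
b=\frac{J_0}{w_1^*},\qquad\lambda_j=\frac{J_j}{w_j^*w_{j+1}^*}\quad(1\le j<n),\qquad\lambda_0=\lambda_n=0 .
\end{equation}
Let $q_j$ be given by Lemma \ref{link} with $\lambda=\lambda_j$ and $p=p_j:=(w_j^*,w_{j+1}^*)$. For $w\in\R^n$, with $w_0=w_{n+1}=0$, set
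\begin{equation}\label{Q}
Q(w)=-bw_1+\sum_{j=0}^n(-1)^{j+1}q_j(w_j,w_{j+1}).
\end{equation}

\begin{proposition}\label{Qlip}
One has $Q(0)=0$, $\|w^*\|\le Cc$ and $\sup_w\|\nabla Q(w)\|\le Cc$.
\end{proposition}
\begin{proof}
The first two statements and the bound $b\le Cc$ are immediate. For $1\le j<n$,
$$
\lambda_j\le\nu e^{a\sqrt j+a\sqrt{j+1}}\int_j^\infty e^{-2a\sqrt t}\,{\rm d}t
=\nu e^{a(\sqrt{j+1}-\sqrt j)}\Big(\frac{\sqrt j}a+\frac1{2a^2}\Big)\le\frac\nu a\sqrt j+C .
$$
Hence, for $0\le j\le n$, the function $q_j$ is supported in a disc of radius
$$
r_j=Be^{\lambda_j}\|p_j\|\le Cc\,e^{-(a-\nu/a)\sqrt j}.
$$
By (\ref{nu}), $\sum_jr_j\le Cc$. Integrating Lemma \ref{link}(iii) from outside the support shows that both partial derivatives of $q_j$ are bounded by $2r_j$. Summation over $j$ gives the bound on $\nabla Q$.
\end{proof}

We now hide the chain in a space of large dimension. The use of random directions and of a bounded retraction follows Woodworth and Srebro \cite{WS} and Carmon {\it et al.} \cite{CDHS}. Let ${\cal X}={\cal Y}=\R^m$ with $m>n$, and let $e_1,\dots,e_n$ be orthonormal vectors in $\R^m$. Fix a smooth function $\varpi$ with $0\le\varpi'\le1$ that equals $t$ on $[0,1]$ and is constant on $[2,\infty)$. The map $\pi(x)=\varpi(\|x\|)x/\|x\|$, with $\pi(0)=0$, is smooth and nonexpansive. It is the identity on the unit ball, satisfies $\|\pi\|\le2$, and has a second derivative bounded independently of $m$. Put
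$$
w_j(z)=\ip{e_j}{\pi(x)}\quad(j\mbox{ odd}),\qquad w_j(z)=\ip{e_j}{\pi(y)}\quad(j\mbox{ even}),\qquad 1\le j\le n,
$$
and define
\begin{equation}\label{hard}
f(x)=\frac{\mu_f'}2\|x\|^2,\quad g(y)=\frac{\mu_g'}2\|y\|^2,\quad
K(z)=\frac{2+3\gamma}2\big(\|x\|^2-\|y\|^2\big)+Q(w(z)).
\end{equation}

\begin{proposition}\label{member}
There is $c>0$, independent of $n$, $m$ and the vectors $e_j$, for which the saddle point of (\ref{hard}) is
$$
z^*=\Big(\sum_{j\ {\rm odd}}w_j^*e_j,\ \sum_{j\ {\rm even}}w_j^*e_j\Big),\qquad\|z^*\|<1,
$$
and for which (\ref{hard}), written in the original variables, satisfies Assumptions \ref{A1}--\ref{A3}.
\end{proposition}
\begin{proof}
No term of (\ref{Q}) contains two coordinates of the same parity. The Hessian of $Q$ in the odd coordinates is therefore diagonal, with entries at most $2+2\gamma$ in absolute value. The same is true for the even coordinates. By the chain rule and Proposition \ref{Qlip}, both diagonal blocks of the Hessian of $Q(w(z))$ have norm at most $2+2\gamma+Cc$. For small $c$ this is at most $2+3\gamma$, and so
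$$
0\preceq\D^2_{xx}K\preceq(4+6\gamma)I,\qquad0\preceq-\D^2_{yy}K\preceq(4+6\gamma)I .
$$
This is Assumption \ref{A1}, and Assumption \ref{A3} holds by construction.

For small $c$ we have $\|z^*\|<1$, so $\pi$ is the identity near $x^*$ and $y^*$. Hence $\D_xL(z^*)$ lies in the span of the $e_j$ with $j$ odd, and $-\D_yL(z^*)$ in the span of those with $j$ even. By Lemma \ref{link}(ii), the coefficient of $e_j$ is
$$
\nu_jw_j^*+\lambda_jw_{j+1}^*-\lambda_{j-1}w_{j-1}^*-b\,{\bf 1}_{\{j=1\}}.
$$
After multiplication by $w_j^*$ this becomes, by (\ref{lam}), $\nu_j(w_j^*)^2+J_j-J_{j-1}=0$. Thus $z^*$ is the saddle point.

In the original variables the quadratic part of $K$ is $\frac14(\ell_f\|x\|^2-\ell_g\|y\|^2)$. By Proposition \ref{Qlip}, we then have $|K|\le\ell/4+Cc$ on ${\cal B}_1$ and $\|z^*\|\le Cc$. Assumption \ref{A2} follows for small $c$.
\end{proof}

\begin{theorem}\label{lower}
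For every $a>2/\sqrt\chi$ there is $c_0=c_0(a,\ell_f,\ell_g,\mu_f,\mu_g)>0$ such that the following holds. Let $N\ge1$, and let $m$ be sufficiently large in terms of $N$ and these constants. For every randomized method making $N$ calls to a local oracle, there is a problem on $\R^m\times\R^m$ satisfying Assumptions \ref{A1}--\ref{A3} on which the output $\widehat z$ obeys
$$
\|\widehat z-z^*\|\ge c_0\,e^{-a\sqrt{N+1}}
$$
with probability at least $9/10$. In this problem $K$ is ${\cal C}^\infty$, $f=\frac12\mu_f\|\cdot\|^2$ and $g=\frac12\mu_g\|\cdot\|^2$.
\end{theorem}
\begin{proof}
Use (\ref{hard}) with $n=N+1$ and a uniformly random orthonormal system $e_1,\dots,e_n$. Choose $\vartheta\in(0,w_n^*/2)$ so that every $q_j$ vanishes on $[-\vartheta,\vartheta]^2$. This number does not depend on $m$. For $k\ge1$, let $K_k$ be obtained from $K$ by deleting the terms $q_j$ with $j\ge k$. It depends only on $e_1,\dots,e_k$.

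Consider an auxiliary run of the method in which the $k$th query $z^k$ is answered by the oracle for $K_k$. Denote its output by $z^{N+1}$. For $1\le k\le n$, the point $z^k$ depends only on the seed and on $e_1,\dots,e_{k-1}$. Given these, each $e_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension $m-k+1$. Since $\|\pi\|\le2$, it follows that ${\mathbb E}\,w_j(z^k)^2\le4/(m-n)$. The event
\begin{equation}\label{good}
|w_j(z^k)|<\vartheta\qquad\mbox{for all }1\le k\le j\le n
\end{equation}
therefore has probability at least $1-4n^2/(\vartheta^2(m-n))$. This exceeds $9/10$ for large $m$.

On the event (\ref{good}), $K=K_k$ near $z^k$ for each $k$. By induction on $k$, the auxiliary run is then the true run on $K$. Since $w_n(\cdot)$ is $1$-Lipschitz,
$$
\|z^{N+1}-z^*\|\ge w_n^*-\vartheta\ge\tfrac12c\,\nu_n^{-1/2}e^{-a\sqrt{N+1}}.
$$
By Fubini's theorem, for some fixed $e_1,\dots,e_n$ this holds with probability at least $9/10$ over the seed. It remains to return to the original variables.
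\end{proof}

\begin{remark}
Two comments on the scope of Theorem \ref{lower} are in order.
\begin{itemize}
\item[a)] It covers mspACM with step sizes, majorants and semi-proximal operators that change at every iteration, even if they are chosen from the Hessians observed so far. It also applies to the unconstrained class of Example \ref{ex1}.
\item[b)] The dimension grows with $N$. Nothing is claimed about the limit $\varepsilon\to0$ in a fixed dimension.
\end{itemize}
\end{remark}

\section{The Algorithm and the rate of convergence}

The following method evaluates one partial gradient in each block per iteration. The operators ${\cal S}$ and ${\cal T}$ will be positive multiples of the identity.

\begin{algorithm}\label{alg}
{\rm(Over-relaxed alternating method)}
\begin{description}
\item[Step 0.] Choose $z^0\in{\cal Z}$, $\gamma\in(0,1/10]$ and step sizes $\sigma_k>0$. Let $k=0$.
\item[Step 1.] Compute
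\begin{align*}
x^{k+1/2}&=\arg\min_x\ \sigma_k\big[f(x)+\ip{\D_xK(x^k,y^k)}{x}\big]+\tfrac12\|x-x^k\|_{\cal S}^2,\\
y^{k+1/2}&=\arg\min_y\ \sigma_k\big[g(y)-\ip{\D_yK(2x^{k+1/2}-x^k,y^k)}{y}\big]+\tfrac12\|y-y^k\|_{\cal T}^2,\\
z^{k+1}&=z^k+(2-\gamma)(z^{k+1/2}-z^k).
\end{align*}
\item[Step 2.] Increase $k$ by one and return to Step 1.
\end{description}
\end{algorithm}

For bilinear $K$, such methods are analyzed in a norm that involves the coupling matrix. Here no matrix is available, and we put $K$ itself in its place. For a saddle point $z^*$, define
$$
V_{\sigma,\delta}(z)=\|z-z^*\|^2+\delta^2-2\sigma\big[K(z)-K(z^*)-\ip{\D K(z^*)}{z-z^*}\big].
$$

\begin{proposition}\label{step}
Let Assumption \ref{A1} hold, let $f$ and $g$ be $\mu$-strongly convex, and let ${\cal S}$ and ${\cal T}$ be identities. Let $r>0$, $0<\delta\le1$ and
\begin{equation}\label{sig}
0<\sigma\le\bar\sigma:=\frac{\gamma^3}{20(1+\ell+\mu)}.
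\end{equation}
Suppose that (\ref{cross}) holds with this $\delta$ and $\Lambda=(1-\gamma)/\sigma$ on the set ${\cal U}=z^*+{\cal B}_{15(r+1)}$. Then $V=V_{\sigma,\delta}$ satisfies
\begin{equation}\label{equiv}
\tfrac\gamma2\big(\|z-z^*\|^2+\delta^2\big)\le V(z)\le2\big(\|z-z^*\|^2+\delta^2\big)\qquad(z\in{\cal U}).
\end{equation}
If $\|z-z^*\|\le r$, then one iteration from $z$ with step size $\sigma$ gives a point $z^+\in{\cal U}$ with
\begin{equation}\label{contr}
V(z^+)\le\big(1-4(1-5\gamma)\sigma\mu\big)V(z)+\delta^2 .
\end{equation}
\end{proposition}
\begin{proof}
Translate $z^*$ to the origin, and move the affine part of $K$ at $z^*$ into $f$ and $g$. This changes neither the iteration nor (\ref{cross}). We may thus assume that $K(0)=0$, $\D K(0)=0$, $0\in\partial f(0)$ and $0\in\partial g(0)$. In particular,
\begin{equation}\label{axes}
0\le K(x,0)\le\tfrac\ell2\|x\|^2,\qquad-\tfrac\ell2\|y\|^2\le K(0,y)\le0 .
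\end{equation}
Integrating (\ref{cross}) gives, for points of ${\cal U}$,
\begin{equation}\label{mixed}
|K(x',y')-K(x',y)-K(x,y')+K(x,y)|\le\|x'-x\|\big(\Lambda\|y'-y\|+\delta\big).
\end{equation}
Taking $(x',y')=0$ and using (\ref{axes}), we get
$$
2\sigma|K(z)|\le(1-\gamma+\sigma\ell)\|z\|^2+\sigma(\|z\|^2+\delta^2)\le(1-\gamma/2)(\|z\|^2+\delta^2).
$$
This proves (\ref{equiv}). Since $\sigma(\Lambda+\ell)\le1$, we also have
\begin{equation}\label{grad}
\sigma\|\D_xK(z)\|\le\|z\|+\delta,\qquad\sigma\|\D_yK(z)\|\le\|z\|+\delta\qquad(z\in{\cal U}).
\end{equation}

Now let $\|z\|\le r$. Write $\bar z=(\bar x,\bar y)$ for the half step, and put
$$
d=(u,v)=\bar z-z,\quad\tau=2-\gamma,\quad\xi=\D_xK(x,y),\quad\zeta=\D_yK(x+2u,y).
$$
The proximal mappings are nonexpansive and fix the origin. Hence (\ref{grad}) gives, in turn,
\begin{equation}\label{apriori}
\|\bar x\|\le2\|z\|+\delta,\quad\|x+2u\|\le5\|z\|+2\delta,\quad\|\bar y\|\le7\|z\|+3\delta,\quad\|y+2v\|\le15\|z\|+6\delta.
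\end{equation}
So ${\cal U}$ contains $(x+su,y+tv)$ for all $s,t\in[0,2]$, and in particular $z^+=z+\tau d$. The optimality conditions of the subproblems and strong convexity yield
\begin{equation}\label{ab}
\alpha:=\ip{-u/\sigma-\xi}{\bar x}\ge\mu\|\bar x\|^2,\qquad\beta:=\ip{-v/\sigma+\zeta}{\bar y}\ge\mu\|\bar y\|^2 .
\end{equation}

We first estimate the decrease of $V$. Let $\Psi(s,t)=K(x+su,y+tv)$. Convexity, concavity and (\ref{axes}) give $\ip\xi x\ge\Psi(0,0)$ and $\ip\zeta y\le\Psi(2,0)$. The majorants then give
$$
\ip\xi{\bar x}\ge\Psi(1,0)-\tfrac\ell2\|u\|^2,\qquad\ip\zeta{\bar y}\le\Psi(2,1)+\tfrac\ell2\|v\|^2.
$$
Together with the definitions in (\ref{ab}), these imply
\begin{equation}\label{e1}
\ip d{\bar z}\le-\sigma(\alpha+\beta)+\sigma\big[\Psi(2,1)-\Psi(1,0)\big]+\tfrac12\sigma\ell\|d\|^2 .
\end{equation}
Let $\Psi(0,0)+c_1s+c_2t+c_3st$ interpolate $\Psi$ at the corners of $[0,2]^2$. Interpolating in one variable after the other shows that the error on this square is at most $\frac\ell2\|u\|^2+\frac\ell2\|v\|^2=\frac\ell2\|d\|^2$. Consequently,
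\begin{equation}\label{e2}
\begin{array}{l}
\Psi(2,1)-\Psi(1,0)\le c_1+c_2+2c_3+\ell\|d\|^2,\\[3pt]
K(z^+)-K(z)\ge\tau(c_1+c_2+\tau c_3)-\frac\ell2\|d\|^2 .
\end{array}
\end{equation}
By (\ref{mixed}), $4|c_3|\le2\|u\|(2\Lambda\|v\|+\delta)$, so that $\sigma|c_3|\le\frac{1-\gamma}2\|d\|^2+\sigma(\|d\|^2+\delta^2)$. Also,
$$
\|z^+\|^2-\|z\|^2=2\tau\big(\ip d{\bar z}-\tfrac\gamma2\|d\|^2\big).
$$
Combining these facts with (\ref{e1}) and (\ref{e2}), we arrive at
\begin{align}
\frac{V(z^+)-V(z)}{2\tau}&\le-\sigma(\alpha+\beta)+\gamma\sigma c_3+\Big(2\sigma\ell-\frac\gamma2\Big)\|d\|^2\nonumber\\
&\le-\sigma(\alpha+\beta)-\Big(\frac{\gamma^2}2-\sigma(1+2\ell)\Big)\|d\|^2+\sigma\delta^2 .\label{e3}
\end{align}

It remains to compare $\alpha+\beta$ with $V(z)$. The upper bound in (\ref{equiv}) would lose a factor of two in the rate, so we estimate $K(z)$ differently. The majorant in $x$ and (\ref{axes}) give $-K(z)\le-\ip\xi x+\frac\ell2\|z\|^2$. By the definition of $\alpha$,
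$$
-\sigma\ip\xi x=\sigma\alpha+\ip u{\bar x}+\sigma\ip\xi u.
$$
Using (\ref{grad}) and Young's inequality, we obtain
\begin{align*}
-2\sigma K(z)&\le2\sigma\alpha+2\|d\|(\|z\|+\|d\|)+2\|d\|(\|z\|+\delta)+\sigma\ell\|z\|^2\\
&\le2\sigma\alpha+2\gamma\|z\|^2+\frac5\gamma\|d\|^2+\delta^2 .
\end{align*}
Moreover, $\|z\|^2\le(1+\gamma)\|\bar z\|^2+(1+1/\gamma)\|d\|^2$ and $\mu\|\bar z\|^2\le\alpha+\beta$. Since $(1+2\gamma)(1+\gamma)+2\sigma\mu\le1+4\gamma$, it follows that
\begin{equation}\label{e4}
V(z)\le\frac{1+4\gamma}\mu(\alpha+\beta)+\frac{10}\gamma\|d\|^2+2\delta^2 .
\end{equation}
Use (\ref{e4}) to eliminate $\alpha+\beta$ from (\ref{e3}). By (\ref{sig}), $\sigma(1+2\ell+10\mu/\gamma)\le\gamma^2/2$, so the terms in $\|d\|^2$ can be dropped. This leaves
$$
V(z^+)\le\Big(1-\frac{2\tau\sigma\mu}{1+4\gamma}\Big)V(z)+2\tau\sigma(1+2\mu)\delta^2,
$$
which implies (\ref{contr}).
\end{proof}

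\begin{theorem}\label{upper}
Let Assumptions \ref{A1}--\ref{A3} hold and let $\gamma\in(0,1/10]$. There are constants $k_0$ and $C_0$, depending only on $\gamma,M,\ell_f,\ell_g,\mu_f,\mu_g$, such that Algorithm \ref{alg} with
$$
z^0=0,\qquad{\cal S}=\mu_fI,\qquad{\cal T}=\mu_gI,\qquad\sigma_k=\frac{1-\gamma}{\sqrt{2\chi(k+k_0)}}
$$
satisfies, for all $k\ge0$,
$$
\|z^k-z^*\|\le C_0\exp\Big(-2(1-7\gamma)\sqrt{2k/\chi}\Big).
$$
\end{theorem}
\begin{proof}
Multiply $x$ by $\sqrt{\mu_f}$ and $y$ by $\sqrt{\mu_g}$. Then ${\cal S}$ and ${\cal T}$ become identities, $\mu=1$ and $\bar\ell=\chi$. In the new variables $\|z^*\|\le r_0$ for a constant $r_0$, and Lemma \ref{loglip} bounds $|K|$ on ${\cal B}_1$ by a constant. Define $r>0$ by $r^2=(2/\gamma)(2r_0^2+3)$, and take $A$ from Lemma \ref{loglip} with $\rho=r_0+15(r+1)$. Put
$$
\Lambda_k=\sqrt{2\chi(k+k_0)},\qquad t_k=\frac{2\Lambda_k}\chi,\qquad\delta_k=Ae^{-t_k},\qquad\theta=1-7\gamma .
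$$
Note that $t_{k+1}-t_k\le2/\Lambda_k$. Choose $k_0$ so large that, for every $k\ge0$,
$$
\sigma_k\le\bar\sigma,\quad\delta_k\le1,\quad\frac1{\gamma(k+k_0)}\le\min\Big\{1,\frac{4\gamma}{\Lambda_k}\Big\},\quad\mbox{and}\quad
\sum_{i\ge0}2\delta_i^2e^{2\theta t_{i+1}}\le1 .
$$
The last condition can be met because the sum is a tail, starting at $k_0$, of a fixed convergent series.

Write $V_k=V_{\sigma_k,\delta_k}$ and $s_k=\sigma_{k+1}/\sigma_k$, so that $0\le1-s_k\le1/(2(k+k_0))$. On ${\cal U}$, inequality (\ref{equiv}) gives
$$
V_{k+1}(z)\le s_kV_k(z)+(1-s_k)\big(\|z-z^*\|^2+\delta_k^2\big)\le\Big(1+\frac1{\gamma(k+k_0)}\Big)V_k(z).
$$
Let $v_k=V_k(z^k)$, so that $v_0\le2r_0^2+2$. If $\|z^k-z^*\|\le r$, then $z^{k+1}\in{\cal U}$, and the last inequality and (\ref{contr}) give
$$
v_{k+1}\le e^{-4\theta/\Lambda_k}v_k+2\delta_k^2\le e^{-2\theta(t_{k+1}-t_k)}v_k+2\delta_k^2 .
$$
Suppose that $z^0,\dots,z^k$ all lie within distance $r$ of $z^*$. Multiplying the inequality for index $i$ by $e^{2\theta t_{i+1}}$ and summing over $i\le k$, we find $v_{k+1}\le(v_0+1)e^{-2\theta(t_{k+1}-t_0)}$. By (\ref{equiv}),
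$$
\|z^{k+1}-z^*\|\le r\,e^{-\theta(t_{k+1}-t_0)}\le r .
$$
By induction this estimate holds for all $k$. The assertion follows from $t_k\ge2\sqrt{2k/\chi}$.
\end{proof}

The points $z^k$ may lie outside ${\rm dom}\,f\times{\rm dom}\,g$. The half steps lie inside, and by (\ref{apriori}) they satisfy the same estimate with a larger $C_0$. We can now prove the main result.

\begin{theorem}\label{sharp}
For fixed $\ell_f,\ell_g,\mu_f,\mu_g>0$ and $M\ge\ell$, the complexity of the class defined by Assumptions \ref{A1}--\ref{A3} is
$$
N(\varepsilon)=\Big(\frac14+o(1)\Big)\sqrt{\frac{\ell_f\ell_g}{\mu_f\mu_g}}\;\log^2\frac1\varepsilon\qquad(\varepsilon\to0).
$$
\end{theorem}
\begin{proof}
Theorem \ref{lower} gives $N(\varepsilon)+1\ge a^{-2}\log^2(c_0/\varepsilon)$ for small $\varepsilon$. Since $k$ iterations of Algorithm \ref{alg} make $2k$ calls, Theorem \ref{upper} gives
$$
N(\varepsilon)\le\frac\chi{4(1-7\gamma)^2}\log^2\frac{C_0}\varepsilon+2 .
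$$
Divide by $\log^2(1/\varepsilon)$ and let $\varepsilon\to0$. Then let $a\downarrow2/\sqrt\chi$ and $\gamma\downarrow0$.
\end{proof}

\section{The rate under metric subregularity}

We return to the hypothesis used for the linear rate in \cite{DWZ}. Let ${\bf P}$ be the proximal mapping of $(x,y)\mapsto f(x)+g(y)$, and let
$$
R(z)=z-{\bf P}(z-F(z)),
$$
so that $\overline\Omega=R^{-1}(0)$. In this section $f$ and $g$ need not be strongly convex.

\begin{assumption}\label{A4}
For a given $\kappa>1$, one has $\dist(z,\overline\Omega)\le\kappa\|R(z)\|$ whenever $\|z\|\le3$.
\end{assumption}
Theorem 4.1 of \cite{DWZ} assumes such a bound locally near each saddle point. Since $R$ is continuous, compactness then gives Assumption \ref{A4} for some $\kappa$. Define $N_\kappa(\varepsilon)$ in the same way as $N(\varepsilon)$, with Assumption \ref{A4} in place of Assumption \ref{A3}.

\begin{theorem}\label{subreg}
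For fixed $\ell_f,\ell_g>0$, $M\ge\ell$ and $\kappa>1$, as $\varepsilon\to0$,
$$
\frac{\kappa-1}4-o(1)\le\frac{N_\kappa(\varepsilon)}{\sqrt{\ell_f\ell_g}\,\log^2(1/\varepsilon)}\le38\kappa+o(1).
$$
\end{theorem}
\begin{proof}
For the lower bound, apply Theorem \ref{lower} with $\mu_f=\mu_g=\mu:=1/(\kappa-1)$. For its problems, $R(z)=(\mu z+F(z))/(1+\mu)$. Monotonicity of $F$ gives $\|R(z)\|\ge\|z-z^*\|/\kappa$, so Assumption \ref{A4} holds. It remains to note that $\chi=(\kappa-1)\bar\ell$.

For the upper bound we take inexact proximal point steps. Put $\mu=1/(4\kappa)$, $r_j=2^{-j}$ and $z_0=0$. We construct points $z_j=(x_j,y_j)$ with
\begin{equation}\label{outer}
\dist(z_j,\overline\Omega)\le r_j,\qquad\|z_{j+1}-z_j\|\le\tfrac54r_j .
\end{equation}
Given $z_j$, add $\frac\mu2\|\cdot-x_j\|^2$ to $f$ and $\frac\mu2\|\cdot-y_j\|^2$ to $g$, and let $z_j^*$ be the saddle point of the resulting problem. Then
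$$
\mu(z_j-z_j^*)\in F(z_j^*)+\partial f(x_j^*)\times\partial g(y_j^*).
$$
By monotonicity, $\|z_j-z_j^*\|\le\dist(z_j,\overline\Omega)\le r_j$, and hence $\|z_j^*\|\le5/2$. Since ${\bf P}$ is nonexpansive, the same inclusion gives $\|R(z_j^*)\|\le\mu r_j$. Thus $\dist(z_j^*,\overline\Omega)\le r_j/4$, and any $z_{j+1}$ within distance $r_j/4$ of $z_j^*$ continues (\ref{outer}).

To find such a point, run Algorithm \ref{alg} on the regularized problem from $z_j$. Use identity operators, $\gamma=1/10$ and the constant step size $\sigma_j=0.9/\Lambda_j$, where $\Lambda_j=\Lambda_0+\bar\ell j$. Take $A$ from Lemma \ref{loglip} with $\rho=153$, and let $\delta_j=Ae^{-2\Lambda_0/\bar\ell}e^{-2j}$. If $\Lambda_0$ is large in terms of $\kappa,M,\ell_f,\ell_g$, then for all $j$,
$$
\sigma_j\le\bar\sigma,\qquad\delta_j^2\le\frac{r_j^2}2,\qquad\frac{\delta_j^2}{2\sigma_j\mu}\le\frac{r_j^2}{640}.
$$
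Apply Proposition \ref{step} with $r=9$. By induction, the inner iterates satisfy
$$
\|z^k-z_j^*\|^2\le20V(z^k)\le20r_j^2\Big(3e^{-2\sigma_j\mu k}+\frac1{640}\Big)\le r^2.
$$
For $k=\lceil4/(\sigma_j\mu)\rceil\le18\kappa\Lambda_j+1$ we obtain $\|z^k-z_j^*\|\le r_j/4$, because $3e^{-8}<1/640$.

After $J=\lceil\log_2(1/\varepsilon)\rceil$ outer steps the distance to $\overline\Omega$ is at most $\varepsilon$. The number of calls is at most
$$
2\sum_{j<J}(18\kappa\Lambda_j+1)\le18\kappa\bar\ell J^2+O(J),
$$
and $18/\log^22<38$.
\end{proof}

\section{Some Concluding Remarks}

The Lipschitz condition in the linear convergence theorem of \cite{DWZ} cannot be removed. Without it, mspACM with fixed parameters can be repelled from the solution of a problem in two variables, and no method with a local oracle has a dimension-free linear rate. Blockwise majorization still gives a rate faster than every power of $N$. Under strong convexity the optimal error is $\exp(-(2+o(1))\sqrt{N/\chi})$, and neither randomization nor higher derivatives improve the constant $2$.

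Some questions are not settled here. Theorem \ref{subreg} determines the order under metric subregularity but not the leading constant. Is that constant strictly larger than the one produced by strongly convex examples? Our upper bounds evaluate $\D K$ outside ${\rm dom}\,f\times{\rm dom}\,g$ and use the majorants there, whereas \cite{DWZ} asks for majorants only on an open set containing this domain. Can the constant $1/4$ be attained with feasible queries only? Finally, what is the second term in the expansion of $N(\varepsilon)$?

\end{document}
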